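# Nonconvergence of the Multisplitting Method with Minimizing Weights for Symmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable linear complementarity problem (LCP) with a symmetric positive semidefinite matrix, the iterates of every regular splitting method converge. Machida, Fukushima and Ibaraki combined several splittings by variable weights, and suggested choosing the weights to minimize the associated quadratic function. For a bounded solution set, they proved that the iterates are bounded and that all accumulation points are solutions.

We show that this conclusion cannot be strengthened to convergence, even for the minimizing weights. Every such LCP with a bounded solution set and more than one solution has two regular splittings and a starting point for which the method can fail to converge. Under a rank condition, the failure occurs although every iterate is uniquely determined. Weights of subexponential growth always give convergence, whereas arbitrarily slow exponential growth permits failure.

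The failure also occurs for two Gauss–Seidel orderings, on a problem with five variables started at or near the origin. On larger problems, two orderings can reproduce positive orbits of any rational piecewise linear map, subject to growth bounds. Consequently, the iterates can tend to infinity on a solvable problem. Also, for one fixed problem with a bounded solution set, it is undecidable whether they converge from a given rational starting point. All results concern exact arithmetic.

**Keywords:** Linear complementarity problem, multisplitting, Gauss–Seidel method, counterexample, undecidability.

**Abbreviated Title:** Nonconvergence of multisplitting for LCP

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric and positive semidefinite, and let $q\in\mathbb R^n$. The problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

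Its solution set $Z^*$ is the set of optimal solutions of

$$\text{minimize}\quad f(z)=\tfrac12z^TMz+q^Tz\qquad\text{subject to}\quad z\ge0. \tag{1.2}$$

The convergence theory of splitting methods for (1.1) developed in two stages. The classical theorems say that accumulation points of the iterates are solutions [6, Section 5.3]. Luo and Tseng [11] and De Pierro and Iusem [7] later proved that the entire sequence converges whenever a solution exists. Extensions and linear rates are given in [9, 12].

Machida, Fukushima and Ibaraki [13] carried the first stage over to the multisplitting scheme of O'Leary and White [15]. Their method computes points $y_1,\dots,y_K$ from $K$ splittings and combines them by weights that may vary with the iteration and may be negative. One of their rules minimizes $f$ over all nonnegative vectors in the affine hull of $y_1,\dots,y_K$. We call its coefficients the *minimizing weights*. They mention the second-stage theorems for one splitting, but do not extend them. Later work treats other matrix classes and asynchronous iterations [1, 2], as well as optimized weights for linear equations [17]. To our knowledge, it has not been settled whether the entire sequence in [13] converges.

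We answer this question in the negative, using two splittings and the minimizing weights.

1. If $Z^*$ is nonempty and bounded, convergence holds for all regular splittings, starting points and choices of minimizer only when the solution is unique (Corollary 3.1). Under a rank condition, the counterexamples involve no ties (Theorem 3.1).
2. Subexponential growth of the weights ensures convergence (Proposition 2.1). No bound $O(\beta^t)$ with a fixed $\beta>1$ does so for all splittings (Theorem 3.1).
3. Two Gauss–Seidel orderings can simulate piecewise linear maps along positive orbits that satisfy growth bounds (Theorem 4.1). Hence boundedness of $Z^*$ cannot be dropped from the theorem of [13]. Even when $Z^*$ is bounded, convergence is undecidable, and a convergent run need not have a computable rate (Corollaries 4.1 and 4.3).
4. On an explicit integer problem with five variables, two Gauss–Seidel orderings fail from every feasible starting point near the origin (Theorem 5.1).

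In all these examples, the objective values and the distances to $Z^*$ converge linearly.

The closest counterexamples known to us concern other algorithms. Bolte and Pauwels [4] showed that the iterates of gradient descent with exact line search need not converge. Bolte, Combettes and Pauwels [3] did the same for the Frank–Wolfe method, and stressed that a counterexample should not depend on adversarial tie breaking. Both papers use smooth convex functions built by interpolating infinitely many polygons. Tao [16] gives counterexamples for a full-splitting method in fractional programming. Our objectives are convex quadratics, and each of our two constituent methods converges linearly when used alone.

Section 4 borrows two ideas. One is the computation of piecewise linear functions by reactions that run until a reactant is exhausted, due to Chen, Doty, Reeves and Soloveichik [5]. The other is the simulation of machines by piecewise linear maps, as in Koiran, Cosnard and Garzon [10]. The new step there is the exact realization of such computations by Gauss–Seidel sweeps.

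Section 2 recalls the method and gives the positive result. Section 3 constructs nonconvergent multisplittings for a prescribed problem. Section 4 treats Gauss–Seidel splittings, and Section 5 presents the small example. Section 6 contains concluding remarks.

## 2 Multisplitting Method for the Symmetric LCP

Throughout the paper $M$ is symmetric positive semidefinite and $Z^*\neq\emptyset$. Let $f^*$ be the optimal value of (1.2). For $z^*\in Z^*$ put $g=Mz^*+q\ge0$. Then

$$f(z)-f^*=g^Tz+\tfrac12(z-z^*)^TM(z-z^*). \tag{2.1}$$

Thus $Z^*=\{z\ge0: g^Tz=0,\ M(z-z^*)=0\}$, and $g$ does not depend on the choice of $z^*$.

A splitting $M=B+C$ is *regular* if $B-C$ is positive definite, not necessarily symmetric. Then $B=(M+B-C)/2$ is positive definite, so LCP$(Cz+q,B)$ has a unique solution $y$. In particular, $(B,C)$ is a regular Q-splitting in the sense of [13]. For $z\ge0$, Lemma 5.3.2 of [6] gives

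$$f(z)-f(y)\ge\tfrac12(z-y)^T(B-C)(z-y). \tag{2.2}$$

Let $(B_k,C_k)$, $k=1,\dots,K$, be regular splittings.

**Algorithm 2.1** [13, Algorithm 3.1]

**Step 1.** Take $z(0)\ge0$ and set $t=0$.

**Step 2.** For each $k$, compute the solution $y_k(t)$ of LCP$(C_kz(t)+q,B_k)$. Stop if one of these points equals $z(t)$.

**Step 3.** Select diagonal matrices $E_k(t)$ with sum $I$, and put $z(t+1)=\sum_kE_k(t)y_k(t)$. Increase $t$ by one and go to Step 2.

The algorithm stops only at a solution. We call the weights *admissible* if they satisfy Assumption 3.1 of [13], that is,

$$z(t+1)\ge0,\qquad f(z(t+1))\le\max_kf(y_k(t)).$$

For $K=2$, the minimizing weights are $E_1(t)=(1-\alpha(t))I$ and $E_2(t)=\alpha(t)I$, where $\alpha(t)$ solves

$$\min_{\alpha\in\mathbb R}\ \big\{f\big((1-\alpha)y_1(t)+\alpha y_2(t)\big):\ (1-\alpha)y_1(t)+\alpha y_2(t)\ge0\big\}. \tag{2.3}$$

These weights are admissible, since $\alpha=0$ is feasible. A run with minimizing weights is called *determinate* if it never stops and (2.3) has exactly one solution at every iteration.

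The convergence theorem of [13] has two hypotheses: $f$ is bounded below on $z\ge0$, and $q^Tz>0$ whenever $0\ne z\ge0$, $Mz\ge0$ and $z^TMz=0$. For positive semidefinite $M$, the first says that $Z^*$ is nonempty. The second then says that $Z^*$ has no recession direction. So the theorem takes the following form.

**Theorem 2.1** [13, Theorem 3.1] *If $Z^*$ is bounded and the weights are admissible, then $\{z(t)\}$ is bounded and its accumulation points belong to $Z^*$.*

More is true when the weights do not grow too fast. The proof is an adaptation of the error bound argument of Luo and Tseng [12]. Put $W(t)=\sum_k\|E_k(t)\|$.

**Proposition 2.1** *For every infinite run with admissible weights, $f(z(t))-f^*$ and $\operatorname{dist}(z(t),Z^*)$ tend to zero at least linearly. If $\limsup_tW(t)^{1/t}\le1$, then $z(t)$ converges R-linearly to a solution. Here $Z^*$ need not be bounded.*

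**Proof.** Write $\phi=f-f^*$. By Hoffman's bound [8], the distance from $z\ge0$ to $Z^*$ is at most a constant times $g^Tz+\|M^{1/2}(z-z^*)\|$. Hence, by (2.1), there is $\kappa$ such that

$$\operatorname{dist}(z,Z^*)^2\le\kappa\phi(z)\qquad\text{if } z\ge0,\ f(z)\le f(z(0)). \tag{2.4}$$

By (2.2) and admissibility, this applies to all $z(t)$ and $y_k(t)$.

Let $z=z(t)$ and $y=y_k(t)$, and let $\bar y$ be the solution nearest to $y$. The subproblem gives $(B_ky+C_kz+q)^T(y-\bar y)\le0$. By convexity,

$$\phi(y)\le(My+q)^T(y-\bar y)\le\big(C_k(y-z)\big)^T(y-\bar y)\le\|C_k\|\,\|y-z\|\sqrt{\kappa\phi(y)}.$$

Together with (2.2), this yields $\phi(y)\le\kappa'(\phi(z)-\phi(y))$ for a constant $\kappa'>0$ independent of $k$ and $t$. Therefore

$$\phi(z(t+1))\le\varrho^2\phi(z(t)),\qquad \varrho^2=\kappa'/(1+\kappa')<1.$$

With (2.4), this proves the first assertion. By (2.2) we also have $\|y_k(t)-z(t)\|=O(\varrho^t)$. Thus $\|z(t+1)-z(t)\|=O(W(t)\varrho^t)$, which proves the second. □

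## 3 Nonconvergence for Problems with More Than One Solution

In this section we assume that $Z^*$ is bounded and has more than one point. Let

$$J=\{i: z_i>0\text{ for some }z\in Z^*\}.$$

Until Corollary 3.1, we also assume that $\operatorname{rank}M_{JJ}\ge2$.

Averaging solutions gives $z^\circ\in Z^*$ with support $J$. In particular, $g_i=0$ for $i\in J$. Let $v\neq0$ be a difference of two solutions. Then $Mv=0$, and $v$ vanishes outside $J$. All nonnegative points $z^\circ+wv$ are solutions, so the corresponding values of $w$ form a bounded interval $[w_-,w_+]$, where

$$w_-=-\min_{v_i>0}z_i^\circ/v_i<0,\qquad w_+=\min_{v_i<0}z^\circ_i/|v_i|>0.$$

Choose vectors $\xi,\eta$ that vanish outside $J$ and satisfy

$$\xi_i>0\ \ (i\in J),\qquad \xi^TM\xi=\eta^TM\eta=1,\qquad \xi^TM\eta=0.$$

Such a $\xi$ exists because the kernel of $M_{JJ}$ contains no open set, and $\eta$ exists by the rank assumption. We use the coordinates

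$$z[w,x,u]=z^\circ+wv-x\xi-u\eta.$$

By (2.1),

$$f(z[w,x,u])-f^*=\tfrac12(x^2+u^2). \tag{3.1}$$

The idea is to make $u$ much smaller than $x$. The line through $y_1$ and $y_2$ will then be almost parallel to $Z^*$, and the sign of $u$ will decide which end of its feasible segment is optimal. We need two lemmas.

**Lemma 3.1** *For each $\theta\in(0,1/4]$ there are $\varepsilon,\delta_0>0$ and two regular splittings with the following property. If $z=z[w,x,u]\ge0$, $x>0$ and $|u|\le\delta_0x$, then Step 2 applied at $z$ gives*

$$y_1=z[w,\ (1-\theta)x,\ -u/4],\qquad y_2=z[w+\varepsilon x,\ (1-\theta)x-\varepsilon u,\ -u/4]. \tag{3.2}$$

**Proof.** Choose a nonsingular matrix $S$ with first two columns $\xi,\eta$ and last column $v$, such that $S^TMS=\operatorname{diag}(1,\dots,1,0,\dots,0)$. With $e_i$ denoting the unit vectors, define

$$\Omega_1=\operatorname{diag}(\theta,\tfrac54,1,\dots,1),\qquad \Omega_2=\Omega_1+\varepsilon(e_ne_1^T+e_1e_2^T),$$

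$$B_k=(S\Omega_kS^T)^{-1},\qquad C_k=M-B_k.$$

Then $S^T(B_k-C_k)S=2\Omega_k^{-1}-S^TMS$. For $k=1$ this is a positive diagonal matrix. Hence both splittings are regular when $\varepsilon>0$ is small. We also take $\varepsilon$ so small that $\theta\xi+\varepsilon v$ is positive on $J$.

Put

$$d_k=B_k^{-1}M(x\xi+u\eta)=S\Omega_k(xe_1+ue_2)=\theta x\xi+\tfrac54u\eta+(k-1)\varepsilon(xv+u\xi).$$

If $\delta_0$ is small, then $|u|\le\delta_0x$ implies $d_k\ge0$, and so $z+d_k\ge0$. Moreover,

$$B_k(z+d_k)+C_kz+q=B_kd_k+Mz+q=g\ge0,$$

and $g^T(z+d_k)=0$ because $z+d_k$ vanishes outside $J$. Thus $y_k=z+d_k$, which is (3.2). □

Let $D=w_+-w_-+2$. Choose $0<\delta\le\min\{1,\delta_0\}$ so small that

$$z[w,x,u]\ge0,\quad |x|,|u|\le\delta\qquad\Longrightarrow\qquad w_--1<w<w_++1. \tag{3.3}$$

Define

$$\mathcal U=\Big\{z[w,x,u]\ge0:\ 0<x\le\delta,\ \ 0<|u|\le\frac{\theta x^2}{2D}\Big\}.$$

**Lemma 3.2** *At a point $z[w,x,u]\in\mathcal U$, problem (2.3) has a unique solution, and this solution satisfies $|\alpha|\le D/(\varepsilon x)$. The next iterate is a point $z'=z[w',x',-u/4]\in\mathcal U$ with*

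$$(1-\tfrac32\theta)x\le x'\le(1-\tfrac12\theta)x. \tag{3.4}$$

*Moreover, $z'_i=0$ for some $i$ with $uv_i<0$.*

**Proof.** Since $|u|\le x^2\le\delta x$, Lemma 3.1 applies. In the parameter $h=\alpha\varepsilon x$, the line in (2.3) is

$$z[w+h,\ x(h),\ -u/4],\qquad x(h)=(1-\theta)x-hu/x.$$

For $|h|\le D$ we have $|hu/x|\le\theta x/2$, so $x(h)$ lies between the bounds in (3.4). By (3.3), the points with $h=\pm D$ are infeasible. The feasible values of $h$ form a closed interval containing $0$, and this interval must therefore lie in $(-D,D)$.

On this interval $x(h)$ is positive and strictly monotone. By (3.1), the unique minimizer is the right endpoint if $u>0$, and the left endpoint if $u<0$. This proves (3.4) and the bound on $\alpha$. Since $x'\ge x/2$, we have $|u|/4\le\theta(x')^2/(2D)$. Hence $z'\in\mathcal U$.

The direction of the line is $v+(u/x)\xi$. If $u>0$, some component with $v_i+(u/x)\xi_i<0$ vanishes at the right endpoint, and $\xi\ge0$ gives $v_i<0$. If $u<0$, some component with $v_i+(u/x)\xi_i>0$ vanishes at the left endpoint, and then $v_i>0$. □

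We can now prove the main result of this section.

**Theorem 3.1** *Suppose that $Z^*$ is bounded and has more than one point, and that $\operatorname{rank}M_{JJ}\ge2$. For every $\beta>1$ there are two regular splittings and a starting point such that*

(a) *the run with minimizing weights is determinate;*

(b) *$z(2t)$ and $z(2t+1)$ converge to different solutions;*

(c) *$W(t)=O(\beta^t)$.*

**Proof.** Choose $\theta\in(0,1/4]$ with $1-\frac32\theta\ge1/\beta$. Since $z^\circ$ is positive on $J$, the set $\mathcal U$ contains a point $z(0)=z[0,x_0,u_0]$ with $u_0>0$. By Lemma 3.2, all iterates $z(t)=z[w_t,x_t,u_t]$ are uniquely determined and lie in $\mathcal U$. None is a solution, by (3.1). This proves (a). The lower bound in (3.4) gives $|\alpha(t)|\le D\beta^t/(\varepsilon x_0)$, which proves (c).

We have $x_t\to0$ and $u_t=(-1/4)^tu_0$. Nonnegativity of $z(t)$ gives

$$w_--o(1)\le w_t\le w_++o(1).$$

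For odd $t$, a component with $v_i<0$ vanishes, so $w_t\ge w_+-o(1)$. For even $t\ge2$, a component with $v_i>0$ vanishes, so $w_t\le w_-+o(1)$. Thus the odd iterates tend to $z^\circ+w_+v$, and the even iterates tend to $z^\circ+w_-v$. □

By (c), the growth condition in Proposition 2.1 is sharp. If ties in (2.3) are allowed, the rank assumption can be removed.

**Corollary 3.1** *Let $Z^*$ be nonempty and bounded. The method with minimizing weights converges for every pair of regular splittings, every starting point and every choice of minimizers in (2.3) if and only if $Z^*$ is a single point.*

**Proof.** Sufficiency follows from Theorem 2.1. Suppose that $Z^*$ has more than one point. If $M_{JJ}=0$, then (2.1) shows that $Z^*$ contains the ray from $z^\circ$ in direction $e_i$ for each $i\in J$, which is impossible. By Theorem 3.1, only the case $\operatorname{rank}M_{JJ}=1$ remains.

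In that case, omit $\eta$, put $u=0$, and use $\Omega_1=\operatorname{diag}(\theta,1,\dots,1)$ and $\Omega_2=\Omega_1+\varepsilon e_ne_1^T$ in the proof of Lemma 3.1. The line in (2.3) becomes $z[w+h,(1-\theta)x,0]$, and $f$ is constant on it. Start with $w=0$ and a small $x>0$, and choose the right and left feasible endpoints in turn. The iterates approach the same two limits as before. □

## 4 An Application to Gauss–Seidel Splittings

The splittings in Section 3 were designed for the given problem. We now use the ordinary Gauss–Seidel splittings for two orderings of the variables. This is Algorithm 4.1 of [13] with one block and relaxation parameters equal to one. With the weights (2.3), we call it the *two-ordering method*.

Let $M=A^TA$ and $q=-A^Tb$, where $A$ has nonzero columns $a_i$. Up to a constant, $f$ equals $\frac12\|r\|^2$, where $r=b-Az$ is the residual. For a given ordering, $B$ consists of those entries $M_{ij}$ for which $j$ does not come after $i$. The symmetric part of $B-C$ is the diagonal of $M$, so the splitting is regular.

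The subproblem is solved by one sweep through the variables. At variable $i$, the sweep computes the *increment* $a_i^Tr/\|a_i\|^2$ from the current residual and adds it to $z_i$. A negative result is replaced by zero. If no such replacement occurs, we call the sweep *unclipped*. Each step of an unclipped sweep projects the residual orthogonally onto $a_i^\perp$.

The following four columns will supply the small slope along the search line.

**Lemma 4.1** *Let $\gamma>0$, $\nu=(1-\gamma^2)/(1+\gamma^2)^2$, and*

$$a_1=(0,1,\gamma)^T,\quad a_2=(0,-1,\gamma)^T,\quad a_3=(1,-1,0)^T,\quad a_4=(0,1,0)^T.$$

*From the residual $(x,0,u)^T$, an unclipped sweep in the order $1,2,3,4$ has increments*

$$\frac{\gamma u}{1+\gamma^2},\qquad\frac{2\gamma u}{(1+\gamma^2)^2},\qquad\frac{x-\gamma\nu u}2,\qquad\frac{x+\gamma\nu u}2.$$

*In the order $2,1,3,4$, the increments of variables 1 and 2 are interchanged, as are those of variables 3 and 4. The combination of the two results with weights $1-\alpha$ and $\alpha$ has residual*

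$$\big(\tfrac12x-(\alpha-\tfrac12)\gamma\nu u,\ \ 0,\ \ \nu u\big)^T. \tag{4.1}$$

**Proof.** Put $\bar x=(x+\gamma\nu u)/2$. In the first order the successive residuals are

$$\Big(x,\frac{-\gamma u}{1+\gamma^2},\frac u{1+\gamma^2}\Big),\qquad(x,\gamma\nu u,\nu u),\qquad(\bar x,\bar x,\nu u),\qquad(\bar x,0,\nu u).$$

In the second order, the middle components of the first two residuals change sign, and $\bar x$ becomes $(x-\gamma\nu u)/2$. The assertions follow. □

Next we describe the computations to be simulated. A *program* on $m$ registers is a periodic sequence of vectors $v(t)\in\mathbb Q^m$, called instructions. We require that every instruction has a negative entry, and that every register has a nonzero entry in some instruction. The *execution* from $s(0)\ge0$ is defined by

$$\tau(t)=\max\{\tau:s(t)+\tau v(t)\ge0\},\qquad s(t+1)=s(t)+\tau(t)v(t). \tag{4.2}$$

We call a function *piecewise linear* if it is obtained from rational linear forms by finitely many sums, differences, minima and maxima. A map is piecewise linear if its components are. The next lemma is a sequential version of the constructions in [5].

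**Lemma 4.2** *Let $F:\mathbb R^d\to\mathbb R^d$ be piecewise linear. There are a program of period $p>d$ and an integer $\kappa\ge1$ with the following property. If $\zeta>0$ and $F(\zeta)>0$, then one period takes $(\zeta,0)$ to $(F(\zeta),0)$. During this period,*

$$\min_i\zeta_i\le\tau(t)\le\kappa\|\zeta\|_\infty,\qquad\|s(t)\|_\infty\le\kappa\|\zeta\|_\infty,$$

*and the first $d$ registers are zero after $d$ instructions.*

**Proof.** Consider the functions $P-Q$ in which $P$ and $Q$ are minima of finitely many rational linear forms. This class is closed under sums and differences. It is also closed under minima, and hence maxima, because

$$\min\{P-Q,\ P'-Q'\}=\min\{P+Q',\ P'+Q\}-(Q+Q').$$

We may therefore write

$$F_i=\min_{l\in I_i}\ell_l-\min_{l\in I_i'}\ell_l,$$

where the index sets partition $\{d+1,\dots,m-1\}$. After adding a common multiple of $\sum_i\zeta_i$ to the forms $\ell_l$, all their coefficients are at least one. Write $e_I=\sum_{l\in I}e_l$. One period consists of three groups of instructions:

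1. For $i=1,\dots,d$, the instruction $-e_i+\sum_l\ell_l(e_i)e_l$.
2. For $i=1,\dots,d$, the four instructions
$$e_m+e_i-e_{I_i},\qquad e_{I_i}-e_m,\qquad e_m-e_i-e_{I'_i},\qquad e_{I'_i}-e_m.$$
3. For $l=d+1,\dots,m-1$, the instruction $-e_l$.

The first group empties the first $d$ registers and puts $\ell_l(\zeta)$ into register $l$.

In the second group, the first two instructions for $i$ add $\min_{I_i}\ell_l(\zeta)$ to register $i$ and restore the other registers. The next two subtract $\min_{I_i'}\ell_l(\zeta)$ in the same way. Register $i$ does not limit this subtraction, since $F_i(\zeta)>0$.

The last group empties the registers that hold the forms. Every step length equals some $\zeta_i$ or some $\ell_l(\zeta)$, and the bounds follow. □

The central step is to realize a program by two fixed orderings.

**Lemma 4.3** *Let a program be given, and let $\Gamma$ be a positive integer or $\infty$. There are a solvable LCP with rational data and two orderings with the following property. Suppose that an execution satisfies*

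$$\|s(t)\|_\infty\le\Gamma,\qquad c\,2^{-t}\le\tau(t)\le2^t/c\qquad(t\ge0) \tag{4.3}$$

*for some $c\in(0,1]$. Then there is a starting point for which the two-ordering method is determinate and the first $m$ components of $z(t)$ equal $s(t)$. The sequence $z(t)$ converges if and only if $s(t)$ does. If $s(0)$ and $c$ are rational, the starting point is rational and computable from them.*

*The matrix $M$ is positive semidefinite. If $\Gamma<\infty$, it is also strictly copositive, so that $Z^*$ is bounded.*

**Proof.** *The columns.* Let $p$ be the period, and put $\lambda=1/(2m+4)$. Choose a rational $\gamma\in(0,1)$ so close to one that $0<\nu\le\lambda/8$. Put $\sigma=1$ if $\Gamma<\infty$, and $\sigma=-1$ otherwise.

The columns of $A$ lie in $\mathbb R^3\times\mathbb R^{p(m+2)}$. In the first factor we place $a_1,\dots,a_4$ from Lemma 4.1. Denote the unit vectors of the second factor by $\chi_i,\chi_i',\chi_{ij}$, where $i$ runs over the residues modulo $p$ and $1\le j\le m$. In this factor define

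$$V_1=\operatorname{span}_i\Big\{\chi_i+\chi_i'+\sum_j\chi_{ij}\Big\},\qquad V_2=\operatorname{span}_i\{\chi_i'\},$$

$$V_3=\operatorname{span}_i\{\chi_i'+\chi_{i+1}\},\qquad V_4=\operatorname{span}_i\{\chi_i\}.$$

Let $G_l$ be a rational orthogonal basis of the orthogonal complement of $V_l$ in the second factor. We include these vectors as columns. An unclipped sweep through $G_l$ then projects the second part of the residual onto $V_l$.

Finally, for each $j$ we include a *register* column

$$\hat a_j=\frac{\sum_iv_j(i)\chi_{ij}}{\sum_iv_j(i)^2}$$

and a *twin* column $\sigma\hat a_j$. The $\hat a_j$ are mutually orthogonal. We number the register variables first, and call all variables other than registers and twins *auxiliary*.

Choose a vector $\psi$ whose first part is $(2,1,2/\gamma)$ and whose second part is close to $\sum_j\hat a_j$ and orthogonal to no member of any $G_l$. Choose the signs of the members of the $G_l$ so that their inner products with $\psi$ are positive. If $\sigma=1$, then $A^T\psi>0$. Hence $Az\ne0$ for $0\ne z\ge0$, which is strict copositivity.

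*The sweeps.* The two orderings are

$$a_1,a_2,a_3,a_4,\ G_1,\ \text{twins},\ \text{registers},\ G_2,G_3,G_4;$$

$$a_2,a_1,a_3,a_4,\ G_1,\ \text{registers},\ \text{twins},\ G_2,G_3,G_4.$$

Consider unclipped sweeps from a residual whose second part is $(m+2)\rho\chi_i$. After $G_1$, this part is $\rho(\chi_i+\chi_i'+\sum_j\chi_{ij})$. In the first ordering, the twins then receive the increments $\sigma\rho v(i)$ and the registers receive zero. In the second ordering, the registers receive $\rho v(i)$ and the twins receive zero.

The effect on the second part of the residual is the same in both orderings. The groups $G_2,G_3,G_4$ change it successively to

$$\rho\chi_i',\qquad\tfrac12\rho(\chi_i'+\chi_{i+1}),\qquad\tfrac12\rho\chi_{i+1}=(m+2)\lambda\rho\,\chi_{i+1}.$$

Thus both sweeps advance $i$ by one and multiply $\rho$ by $\lambda$. They give equal increments to each variable in the $G_l$.

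*The data and the starting point.* Let $\bar z$ have zero register components and all other components equal to a positive integer $L$, chosen below. Put $b=A\bar z$, so that $\bar z$ is a solution.

The matrix $A_0$ of auxiliary columns has full row rank. Indeed, $a_1,\dots,a_4$ span the first factor, and $G_2\cup G_4$ spans the second. Fix a rational right inverse $A_0^+$, and put

$$r(0)=\big((1,0,c^2/8),\ (m+2)c\chi_0\big).$$

The starting point has registers $s(0)$, twins $L\mathbf 1-\sigma s(0)$ and auxiliary part $L\mathbf 1-A_0^+r(0)$. Its residual is $r(0)$.

*A candidate run.* Put

$$\rho_t=c\lambda^t,\qquad u_t=c^2\nu^t/8,\qquad\alpha_t=\tau(t)/\rho_t.$$

By (4.3), $\alpha_t\ge1$ and $\alpha_tu_t\le4^{-t}/8$. Define a sequence by performing the sweeps without clipping and combining them with weights $1-\alpha_t$ and $\alpha_t$. Its registers change by $\alpha_t\rho_tv(t)=\tau(t)v(t)$, so they equal $s(t)$. Its residuals are

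$$\big((x_t,0,u_t),\ (m+2)\rho_t\chi_t\big),\qquad x_0=1,\quad x_{t+1}=\tfrac12x_t-(\alpha_t-\tfrac12)\gamma\nu u_t.$$

We have $0\le2^tx_t-2^{t+1}x_{t+1}\le2^{-t}/4$, and therefore

$$2^{-t-1}\le x_t\le2^{-t}. \tag{4.4}$$

All increments in the sweeps of iteration $t$ are thus $O(2^{-t})$. The two increments of an auxiliary variable differ by $O(u_t)$. Its change in one iteration is therefore $O(2^{-t}+\alpha_tu_t)=O(2^{-t})$. If $s'(t)$ is the vector of twins, then $s'(t)+\sigma s(t)$ changes by $\sigma\rho_tv(t)=O(2^{-t})$.

The constants in these estimates, and a bound on $A_0^+r(0)$, can be chosen independently of $L$, $c$ and $s(0)$. Hence there is a constant $L_0$, also independent of these, with the following property. In $z(t)$, $y_1(t)$ and $y_2(t)$, each auxiliary variable is at least $L-L_0$, and twin $j$ is at least $L-L_0-\sigma s_j(t)$. Choose $L>L_0+\Gamma$ if $\sigma=1$, and $L>L_0$ if $\sigma=-1$. Then all these variables are positive.

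*Verification.* The registers of $y_1(t)$ are $s(t)\ge0$. Those of $y_2(t)$ are $s(t)+\rho_tv(t)\ge0$, because $0<\rho_t\le\tau(t)$. Each variable is visited once in a sweep, so the actual sweeps are unclipped.

The value $\alpha_t$ is feasible in (2.3). By (4.2), no larger value is feasible. By (4.1) and (4.4), every smaller value strictly increases the positive first component of the residual and leaves the other components unchanged. So $\alpha_t$ is the unique minimizer. The residual never vanishes, so the run never stops.

Finally, the auxiliary variables and $s'(t)+\sigma s(t)$ have summable changes. Thus $z(t)$ converges exactly when $s(t)$ does. □

**Theorem 4.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be piecewise linear, and let $H$ be a positive integer or $\infty$. There are an integer $p$, a solvable positive semidefinite LCP with rational data, and two orderings with the following property. Let $\zeta(j+1)=F(\zeta(j))$ be any orbit such that, for some $c\in(0,1]$,*

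$$c\,2^{-j}\le\zeta_i(j)\le\min\{H,\ 2^j/c\}\qquad\text{for all }i,j.$$

*Then the two-ordering method has a determinate run such that*

(a) *the first $d$ components of $z(pj)$ equal $\zeta(j)$ for all $j$;*

(b) *$z(t)$ converges if and only if $\zeta(j)\to0$.*

*If $\zeta(0)$ and $c$ are rational, then $z(0)$ is rational and computable from them. If $H<\infty$, then $M$ is strictly copositive.*

**Proof.** Apply Lemma 4.3 to the program of Lemma 4.2, with $\Gamma=\kappa H$ and with $c/\kappa$ in place of $c$. This gives everything except (b). If $\zeta(j)\to0$, then $s(t)\to0$, so $z(t)$ converges. Conversely, the first $d$ components of $z(pj+d)$ are zero. By (a), convergence of $z(t)$ then forces $\zeta(j)\to0$. □

For one splitting, solvability alone ensures convergence [7, 11]. For two splittings, it does not even ensure an accumulation point.

**Corollary 4.1** *There is a solvable positive semidefinite LCP on which a determinate run of the two-ordering method satisfies $\|z(t)\|\to\infty$.*

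**Proof.** Take $d=1$, $F(\zeta)=2\zeta$, $\zeta(0)=1$ and $H=\infty$. By Lemma 4.2, $\tau(t)\ge2^{\lfloor t/p\rfloor}$. Each instruction has a negative entry $v_j(t)$, and $s_j(t)\ge\tau(t)|v_j(t)|$. □

For the remaining corollaries we need to define a map by cases. Let $P_1,\dots,P_N\subset\mathbb R^{d-1}$ be disjoint compact boxes with rational endpoints, possibly degenerate, and let $\Lambda_1,\dots,\Lambda_N$ be rational $d\times d$ matrices. Then there is a piecewise linear $F$ with

$$F(\zeta)=\Lambda_l\zeta\qquad\text{whenever }\zeta=\mu(1,w),\ \mu>0,\ w\in P_l. \tag{4.5}$$

To see this, write $P_l=\prod_{i=2}^d[b^-_{li},b^+_{li}]$ and put

$$\pi_l(\zeta)=\sum_{i=2}^d\max\{0,\ b^-_{li}\zeta_1-\zeta_i,\ \zeta_i-b^+_{li}\zeta_1\}.$$

The function $\pi_l(1,w)$ vanishes on $P_l$ and is bounded away from zero on the other boxes. By homogeneity, $F_i(\zeta)=\max_l\{(\Lambda_l\zeta)_i-N_0\pi_l(\zeta)\}$ satisfies (4.5) for a large integer $N_0$.

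**Corollary 4.2** *There are a rational, positive semidefinite, strictly copositive LCP, two orderings and an integer $p$ with the following property. Every nonempty compact set $Y\subset[1,2]$ is the set of accumulation points of $\{z_4(pj)\}_{j\ge0}$ for some determinate run with a real starting point.*

**Proof.** Let $U_0=[1,\frac65]$, $U_1=[\frac75,\frac85]$ and $U_2=[\frac95,2]$. Use (4.5) with $d=4$ and the boxes $U_l\times[1,2]^2$. The map keeps $\zeta_1=1$ and acts on $\zeta_2$ by the increasing affine bijection from $U_l$ to $[1,2]$. For $l=0,1,2$, respectively, it replaces $(\zeta_3,\zeta_4)$ by

$$\big(\tfrac12(\zeta_3+1),\zeta_4\big),\qquad\big(\tfrac12(\zeta_3+2),\zeta_4\big),\qquad(\zeta_3,\zeta_3).$$

By nested intervals, every infinite sequence of cases is realized by some $\zeta_2(0)$. A suitable sequence of $N$ cases from $\{0,1\}$ brings $\zeta_3$ within $2^{-N}$ of any target in $[1,2]$. Case 2 then copies it to $\zeta_4$. Do this for $N=1,2,\dots$, with a sequence of targets whose set of accumulation points is $Y$. Now apply Theorem 4.1 with $H=2$ and $c=1/2$. □

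**Corollary 4.3** *There are a rational, positive semidefinite, strictly copositive LCP and two orderings such that the following hold.*

(a) *There is a computable family of rational starting points, all giving determinate runs, for which it is undecidable whether the run converges.*

(b) *One rational starting point gives a determinate run that converges to a point $z^\infty$, but no computable function $T$ satisfies $\|z(t)-z^\infty\|_\infty<2^{-N}$ for all $N$ and all $t\ge T(N)$.*

**Proof.** Counter machines can compute every partial recursive function [14]. Each step of such a machine tests counters for zero, changes the control state, and changes at most one counter by one.

We can therefore fix a machine with states $1,\dots,Q$ and nonnegative counters $n_0,\dots,n_h$ that acts as follows. It starts with an index $e$ of a total recursive function $\varphi$ in $n_1$ and with the other counters zero. It computes $\varphi(0),\varphi(1),\dots$ in turn. After computing each value, it moves $n_0$ monotonically to that value. It keeps a copy of $n_0$ in another counter, so $n_0$ itself is never tested. Then $n_0\to\infty$ if and only if $\varphi(i)\to\infty$.

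Encode a configuration with control state $\iota$ by

$$\zeta=2^{-n_0}\big(1,\ \iota,\ 2^{-n_1},\dots,2^{-n_h}\big).$$

The state and the results of the zero tests correspond to disjoint boxes. Their factors are $\{\iota\}$ and, for each of $n_1,\dots,n_h$, either $\{1\}$ or $[0,\frac12]$. In each case the transition is a rational linear map of $\zeta$. So (4.5) gives a piecewise linear map that simulates the machine.

Its orbits satisfy the hypothesis of Theorem 4.1 with $H=Q$ and $c=2^{-e}/Q$. The resulting run converges if and only if $\varphi(i)\to\infty$.

For (a), take any Turing machine. Let $\varphi(i)=i$ if it halts within $i$ steps, and $\varphi(i)=0$ otherwise. The run converges exactly when that machine halts.

For (b), let $\varphi$ enumerate the halting set without repetition. Then $\varphi(i)\to\infty$, so the run converges, and $z_1^\infty=0$. Suppose that $T$ exists. Since $z_1(pj)=2^{-n_0}$ at machine step $j$, we have $n_0>N$ from step $T(N)$ on. Hence $N$ belongs to the halting set if and only if it is among $\varphi(0),\dots,\varphi(T(N))$. This would make the halting set decidable. □

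## 5 A Numerical Example

The runs in Section 4 begin at specially prepared points. We now give a small example that needs no such preparation. Let

$$A=\begin{bmatrix}0&0&1&0&0\\1&-1&-1&1&1\\2&2&0&0&0\end{bmatrix},\qquad b=\begin{bmatrix}100\\0\\1\end{bmatrix},$$

so that

$$M=\begin{bmatrix}5&3&-1&1&1\\3&5&1&-1&-1\\-1&1&2&-1&-1\\1&-1&-1&1&1\\1&-1&-1&1&1\end{bmatrix},\qquad q=-\begin{bmatrix}2\\2\\100\\0\\0\end{bmatrix}. \tag{5.1}$$

Since $(2,1,1)A>0$, the matrix $M$ is strictly copositive, and Theorem 2.1 applies. We use the orderings $(1,2,3,4,5)$ and $(2,1,3,5,4)$. Table 1 shows rounded values of the first iterates from $z(0)=0$, the starting point used in the experiments of [13].

Table 1: Iterates of the two-ordering method for (5.1)

| $t$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $\alpha(t)$ | $f-f^*$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 | 0 | 5000.50 |
| 1 | 0.400 | 0.160 | 50.120 | 49.880 | 0 | 3.00 | 1244.01 |
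| 2 | 0.438 | 0.054 | 75.132 | 0 | 74.748 | −6.01 | 309.21 |
| 3 | 0.465 | 0.036 | 87.588 | 87.160 | 0 | 15.04 | 77.02 |
| 4 | 0.470 | 0.029 | 93.800 | 0 | 93.359 | −30.12 | 19.22 |
| 5 | 0.472 | 0.028 | 96.902 | 96.458 | 0 | 63.26 | 4.80 |
| 6 | 0.472 | 0.028 | 98.451 | 0 | 98.006 | −126.56 | 1.20 |

**Theorem 5.1** *For problem (5.1), these two orderings and every $z(0)\ge0$ sufficiently close to the origin, the two-ordering method is determinate. Its odd and even iterates converge, respectively, to*

$$\big(\tfrac14+\tfrac\Delta2,\ \tfrac14-\tfrac\Delta2,\ 100,\ 100-\Delta,\ 0\big)\quad\text{and}\quad\big(\tfrac14+\tfrac\Delta2,\ \tfrac14-\tfrac\Delta2,\ 100,\ 0,\ 100-\Delta\big),$$

*where $\Delta\in(0,0.46]$ depends on $z(0)$.*

**Proof.** Suppose that $z(t)$ has residual $(x_t,0,u_t)^T$, and put $\Delta_t=z_1(t)-z_2(t)$. Then

$$z_1+z_2=\tfrac12(1-u_t),\qquad z_3=100-x_t,\qquad z_4+z_5=100-x_t-\Delta_t. \tag{5.2}$$

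By Lemma 4.1 with $\gamma=2$, the increments of $z_1,\dots,z_5$ in the two unclipped sweeps are

$$\begin{aligned}&(0.4u_t,\ \ 0.16u_t,\ \ \tfrac12x_t+0.12u_t,\ \ \tfrac12x_t-0.12u_t,\ \ 0),\\&(0.16u_t,\ \ 0.4u_t,\ \ \tfrac12x_t-0.12u_t,\ \ 0,\ \ \tfrac12x_t+0.12u_t).\end{aligned} \tag{5.3}$$

*The first iteration.* At $z(0)=0$ we have $x_0=100$ and $u_0=1$, and both sweeps are unclipped. The fifth component on the search line is $50.12\alpha$. At $\alpha=0$, the other components are positive and the derivative of $f$ with respect to $\alpha$ is positive. Thus $\alpha=0$ is the unique minimizer. It gives $x_1=49.88$, $u_1=-0.12$ and $\Delta_1=0.24$.

For nearby $z(0)\ge0$, the first four increments in each sweep remain positive. The last is exactly zero, because $a_4=a_5$. Both sweeps leave the middle component of the residual equal to zero. By continuity and convexity, the unique minimizer is still the point where the fifth component vanishes. Hence $z(1)$ has residual $(x_1,0,u_1)^T$, with

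$$x_1>49.8,\qquad-0.121<u_1<0,\qquad0<\Delta_1<0.241.$$

*Later iterations.* We prove by induction for $t\ge1$ that

$$u_t=(-0.12)^{t-1}u_1,\qquad2^tx_t\ge98,\qquad0<\Delta_t\le0.46. \tag{5.4}$$

Assume these relations up to iteration $t$. By (5.2), $z_1(t)\ge z_2(t)>0.12$ if $t=1$, and $z_1(t)\ge z_2(t)\ge0.015$ if $t\ge2$. In both cases $z_2(t)>0.4|u_t|$. The increments of the last three variables in (5.3) are nonnegative. So both sweeps are unclipped.

Consider the point of the search line where the fifth component vanishes if $u_t>0$, or the fourth if $u_t<0$. Let $\sigma_t=2\alpha-1$ at this point. By (5.3),

$$\sigma_t=-1-\frac{2z_5(t)}{x_t/2+0.12|u_t|}\quad(u_t>0),\qquad\sigma_t=1+\frac{2z_4(t)}{x_t/2+0.12|u_t|}\quad(u_t<0).$$

Thus $\sigma_tu_t<0$. By (5.2) and (5.4),

$$|\sigma_t|\le400/x_t-3\le4.1\cdot2^t-3.$$

At this point the middle component of the residual is zero, and

$$x_{t+1}=\tfrac12x_t-0.12|\sigma_tu_t|,\qquad u_{t+1}=-0.12u_t,\qquad\Delta_{t+1}=\Delta_t+0.24|\sigma_tu_t|.$$

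Summing these relations over the iterations so far gives

$$2^{t+1}x_{t+1}\ge99.6-0.24\cdot4.1\cdot0.121\sum_{j\ge1}4^j(0.12)^{j-1}>98,$$

$$\Delta_{t+1}\le0.241+0.24\cdot0.121\Big(\frac{8.2}{0.76}-\frac3{0.88}\Big)<0.46.$$

By (5.2), the first three components of the point are positive, and so is the sum of the last two. One of the last two is zero, so the point is feasible.

Along the search line only the first component of the residual varies. It is positive at our point, and it decreases only in the direction in which the vanishing variable becomes negative. Hence our point is the unique minimizer, and the induction is complete.

Finally, $0<x_{t+1}\le x_t/2$ and $u_t\to0$, while $\Delta_t$ increases to a limit $\Delta\le0.46$. The residuals tend to zero but never vanish, so the run does not stop. We have $z_5(t)=0$ for odd $t$, and $z_4(t)=0$ for even $t\ge2$. The stated limits now follow from (5.2). □

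## 6 Conclusion

The convergence theorems for a single splitting do not extend to the multisplitting method with minimizing weights. For positive semidefinite problems with bounded solution sets and arbitrary regular splittings, the conclusion of [13] can be replaced by convergence only when the solution is unique. Its boundedness hypothesis cannot be removed either. The failure is caused by the size of the weights. By Proposition 2.1, adding a fixed bound $|\alpha|\le\bar\alpha$ to (2.3) restores linear convergence of the iterates on every solvable positive semidefinite problem.

Our Gauss–Seidel examples use matrices $A$ with parallel columns, and their two orderings are not reverses of each other. We have not determined whether failure can occur for generic singular data, or for the pair consisting of a forward and a backward sweep.
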